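# A Nyquist-frequency obstruction to robust integral action for discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action is valued because it keeps regulating when the model is wrong. Total stability guarantees this for small mismatches. For large ones, the classical requirement is that the determinant of the steady-state gain keep its sign. In this paper, we show that discrete time imposes a further limit, invisible in steady state, on all continuous, time-invariant, finite-dimensional controllers. First, we prove a parity law for loops of asymptotically stable maps that attract a common neighborhood. Then, we consider loops of stable linear plants whose steady-state gain makes one full turn while the gain at the Nyquist frequency stays constant. No such controller regulates all of them with an asymptotically stable equilibrium and a common neighborhood of attraction. Finally, we show that the obstruction is exact for a known stable, strictly proper scalar filter $h$, with $h(1)\neq0$, followed by an unknown planar rotation. Regulation is impossible even locally if $h(-1)=0$, and possible globally and exponentially otherwise.

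## 1. Introduction

A controller with integral action is expected to work on plants other than the one it was designed for. Zoboli, Astolfi and Andrieu [1] justified this for discrete-time nonlinear systems through total stability. If the nominal closed loop is $C^1$ and exponentially stable near its equilibrium, then all sufficiently close plants are regulated from a common set of initial conditions. They also pointed out a topological difference from continuous time: Lyapunov sublevel sets need not be balls. It is natural to ask how large the set of regulated plants can become when the controller may have any order and need only be continuous.

For stable linear plants, the classical answers involve the steady-state gain. Low-gain design rests on it [2], and Morari [3] showed that its determinant cannot change sign under linear integral control. Periodic [4] and switching [5] controllers tolerate more. In particular, [5] handles every compact set of stabilizable systems, with a discontinuous feedback and stability with respect to the plant state only. When the whole closed loop must be continuous and have an asymptotically stable equilibrium, topological obstructions appear [6, 7]. In continuous time they extend to families: a loop of $C^1$ vector fields for which the origin is globally asymptotically stable is contractible among vector fields with no other zero [8]. For differentiable, exponentially stable maps, the analogue follows by linearization. We show below that it fails for continuous maps.

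The aim of this paper is to find an obstruction that survives. Consider the plants

$$
\xi_1^+=u,\qquad \xi_2^+=R_\theta\big((1-\tau)u+\tau\xi_1\big),\qquad y=\xi_2+d, \tag{1}
$$

where $u,y\in\mathbb R^2$, the rotation $R_\theta$ and the constant $d$ are unknown, and $\tau\in[0,1]$ is known. They are stable, and their steady-state gain $R_\theta$ has determinant one and does not depend on $\tau$. We prove that one continuous time-invariant controller can regulate them for all $\theta$, in the sense of Section 3, **if and only if $\tau\ne1/2$**. Hence the robustness result of [1] cannot be extended to all compact connected sets of stable plants with invertible gain, even with added memory and without smoothness. Moreover, no condition on steady states alone can decide when such an extension is possible.

The obstruction comes from the equation of period-two orbits. It is modeled on the sign–gyration relation of symbolic dynamics [9, 10], whose link with algebraic $K$-theory was developed by Wagoner [11]. We use Fuller's map for periodic points [12] and a local version of the one-parameter trace of Geoghegan and Nicas [13]. To our knowledge, no such relation has been established for asymptotically stable maps or used in control.

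Section 2 proves the parity law, Section 3 applies it to regulation, and Section 4 concludes.

### 1.1. Notation

A *loop* is a family indexed by $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, jointly continuous in all its variables. We write $R_\theta$ for the planar rotation by $\theta$, and $\hat R_\theta=R_\theta\oplus I$. A loop of invertible real matrices $L_\theta$ is *even* if $L_\theta\oplus I_2$ is contractible among invertible matrices, and *odd* otherwise. The loop $R_\theta$ is odd. In size at least three, loops based at $I$ are classified up to homotopy by their parity.

For loops of maps, $\Phi_\theta\simeq\Phi'_\theta$ means that they are joined by a homotopy of loops of maps which, on a fixed neighborhood of the origin, vanish exactly at the origin. By coning, it suffices to give a nonvanishing homotopy on a small sphere.

A continuous map is *$\Lambda$-similar*, with $\Lambda>1$, if $\Phi(\Lambda x)=\Lambda\Phi(x)$. It is determined by its values on the compact shell $1\le|x|\le\Lambda$, so it has linear growth.

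On $W=\mathbb R^n\times\mathbb R^n$, let $\sigma(x_0,x_1)=(x_1,x_0)$. The coordinates $x_\pm=(x_0\pm x_1)/2$ give a splitting $W=W_+\oplus W_-$ in which $\sigma=I\oplus(-I)$. A map is *equivariant* if it commutes with $\sigma$. Finally, $\mathbb F_2$ is the field with two elements.

## 2. Results on loops of stable systems

In this section, we study the equations of equilibria and of period-two orbits for a loop of systems $x^+=f_\theta(x)$ on $\mathbb R^n$.

**Assumption 1.** For each $\theta$, the origin is an asymptotically stable equilibrium of $f_\theta$. Its domain of attraction contains a neighborhood of the origin that is independent of $\theta$.

### 2.1. The equilibrium equation

We first show that, in contrast with continuous time, the loop $\mathrm{id}-f_\theta$ need not be contractible. Recall that $\pi_4(S^3)=\mathbb Z/2$, and that an odd loop of matrices is not contractible even as a loop of maps $S^{n-1}\to\mathbb R^n\setminus\{0\}$ [14].

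**Proposition 1.** *There is a loop $g_\theta$ of $4$-similar maps of $\mathbb R^4$ with $g_\theta\circ g_\theta=0$ and $\mathrm{id}-g_\theta\simeq\hat R_\theta$. Moreover, $\mathrm{id}-g_\theta$ is homotopic, through loops of $4$-similar maps vanishing only at the origin, to $\hat R_\theta\circ\Gamma$, where $\Gamma(x)=\hat R_{2\pi\log_4|x|}\,x$.*

*Proof.* Fix a unit vector $e$, and set $\mathcal S=\{|x-e|=1\}$ and $\Omega=\{|x-e|\le1/4\}$. Let $\eta:(\Omega,\partial\Omega)\to(\mathcal S,0)$ represent the generator of $\pi_4(S^3)$. Define $g(x)=4^j\eta(4^{-j}x)$ on $4^j\Omega$, for $j\in\mathbb Z$, and $g=0$ elsewhere. This map is continuous. No sphere $4^j\mathcal S$ meets $\Omega$, so $g\circ g=0$. Put

$$
g_\theta(x)=4^{-\theta/2\pi}g(4^{\theta/2\pi}x).
$$

As $x$ ranges over $|x|=1/2$ and $\theta$ over $[0,2\pi]$, the point $X=4^{\theta/2\pi}x$ sweeps a shell that contains $\Omega$ and meets no other $4^j\Omega$. In quaternion notation,

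$$
x^{-1}(x-g_\theta(x))=X^{-1}(X-g(X)),
$$

which equals $1$ outside $\Omega$. On $\Omega$, use the homotopy $X_s^{-1}(X_s-\eta(X))$ with $X_s=(1-s)X+se$. It is constant on $\partial\Omega$ and ends at a generator of $\pi_4(S^3)$.

Division by $x$ identifies the fundamental group of the space of self-maps of $S^3$ with $\pi_1(S^3)\oplus\pi_4(S^3)=\mathbb Z/2$. Thus $\mathrm{id}-g_\theta$ and $\hat R_\theta$ both represent its nonzero element.

Let $\Delta_s(\theta,\cdot)$ be a homotopy between them on the unit sphere. For $|x|=1$, extend it by $4^\ell x\mapsto4^\ell\Delta_s(\theta+2\pi\ell,x)$. This proves the last assertion. ∎

**Remark 1.** The loop $g_\theta$ satisfies Assumption 1. However, no single function satisfies the ball assumption [1, Assumption 1] for all $\theta$, since contracting a common invariant ball would contract $\mathrm{id}-g_\theta$. The next proof must therefore use invariant sets that vary with $\theta$.

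### 2.2. The period-two equation

Solutions of period two are the zeros of the equivariant map

$$
\Psi_\theta(x_0,x_1)=\big(x_0-f_\theta(x_1),\;x_1-f_\theta(x_0)\big). \tag{2}
$$

For a stable linear system, $\Psi_\theta=(I-A_\theta)\oplus(I+A_\theta)$ on $W_+\oplus W_-$, and both blocks are even. In general, the restriction to $W_+$ is $\mathrm{id}-f_\theta$, which can be odd. The main result of this section says that it cannot be odd alone.

**Theorem 1.** *Let Assumption 1 hold, with $n\ge3$. Suppose that $\Psi_\theta\simeq L^+_\theta\oplus L^-_\theta$ through equivariant maps, where $L^\pm_\theta$ are loops of invertible matrices with $L^\pm_0=I$. Then $L^+$ and $L^-$ have the same parity.*

*Proof.* The proof has five steps. The first two express parity as a count of cells. The next two construct an invariant of chain maps that are nilpotent up to homotopy. The last shows that the variation of this invariant around $\mathbb T$, which must be zero, is the difference of the two parities.

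***Step 1: A count of cells.*** Let $F_\theta$ be a loop of equivariant maps of $W$. In the coordinates $x_\pm$, let $\mathcal U$ be a centered cube with integer vertices, whose boundary contains no fixed point of any $F_\theta$. Subdivide $\mathbb T$ into edges, and subdivide the integer grid of $W$ into equal cubes. All statements below hold for sufficiently fine subdivisions. Only finitely many loops and homotopies will be used.

Call a cell *free* if it is not contained in $W_+$. The map $\sigma$ exchanges free cells in pairs. Color them by $\omega(a)\in\mathbb F_2$ so that $\omega(\sigma a)=\omega(a)+1$.

For a vertex or edge $s$ of $\mathbb T$ and a closed cell $a$, let the *carrier* of $(s,a)$ be the smallest box of the grid containing $\{F_\theta(x):\theta\in s,\ x\in a\}$. Carriers are acyclic, and those of cells in $W_+$ lie in $W_+$. Apply the acyclic carrier theorem first on $W_+$, and then to one cell of each free pair. It gives equivariant operators $\phi_s$ of degree $\dim s$ on integer chains, such that $\phi_sa$ lies in the carrier and

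$$
\partial\phi_s-(-1)^{\dim s}\phi_s\partial=\phi_{\partial s}. \tag{3}
$$

The construction also works over a triangulated cylinder $\mathbb T\times[0,1]$, and it extends any choice already made on an invariant subcomplex.

Write $a<b$ if $a$ is a facet of $b$, and $[c:b]$ for the coefficient of $b$ in a chain $c$, modulo two. Define

$$
\gamma_{\mathcal U}(F)=\sum_{\text{edges }e}\ \sum_{a<b\subset\mathcal U}\big(\omega(a)+\omega(b)\big)[\phi_ea:b]\in\mathbb F_2, \tag{4}
$$

where $a,b$ are free and pairs are counted once per $\sigma$-orbit. A term is nonzero only if the carrier of $(e,a)$ meets $a$. Such terms occur only close to fixed points.

The count is invariant under equivariant homotopies without fixed points on $\partial\mathcal U$. To see this, let $s$ be a triangle of the cylinder. By (3), its three edges contribute

$$
\sum_{a<b<c}\big(\omega(a)+\omega(b)+\omega(b)+\omega(c)\big)[\phi_sa:c].
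$$

No contributing triple is close to $\partial\mathcal U$, and exactly two cells $b$ lie between $a$ and $c$. The sum is therefore zero. Adding over all triangles proves invariance, and also independence of the choice of the $\phi_s$.

***Step 2: Linear loops.*** Let $\mathcal U=[-1,1]^{2n}$. We claim that if $\mathrm{id}-F_\theta=L_\theta^+\oplus L_\theta^-$, then $\gamma_{\mathcal U}(F)$ is the parity of $L^-$.

This loop is homotopic to the concatenation of $L^+\oplus I$ and $I\oplus L^-$. On the first part, $F$ takes values in $W_+$ and contributes nothing. If $L^-$ is even, the second part contracts to $F=0$. It remains to compute one odd example.

Let $v$ be the projection of $x$ on a coordinate plane of $W_-$. Let $\mathcal Z$ be the boundary of the square $[-5,5]^2$ in that plane. Define $F_\theta(x)$ as the radial retraction of $3R_\theta v$ onto this square. On $\mathcal U$, the loop $\mathrm{id}-F_\theta$ is $I-3R_\theta$ on the plane and the identity on the other coordinates. Its block on $W_-$ is odd.

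All fixed points lie in $\{0\}\cup\mathcal Z$. Scaling $F$ to zero shows that $\gamma_{6\mathcal U}(F)=0$. Hence $\gamma_{\mathcal U}(F)$ equals the contribution of the cells near $\mathcal Z$.

These cells are mapped into $\mathcal Z$, so we may choose their chains $\phi_sa$ in the smallest cellular arcs of $\mathcal Z$ containing their images. Only pairs consisting of a vertex and an edge of $\mathcal Z$ then contribute. For each vertex $a$, the path $\theta\mapsto F_\theta(a)$ goes once around $\mathcal Z$, so $\sum_e\phi_ea$ is its fundamental cycle. An edge with endpoints $a,a'$ thus contributes $\omega(a)+\omega(a')$. The sum over half of $\mathcal Z$ telescopes to $\omega(a)+\omega(\sigma a)=1$, as claimed.

***Step 3: An invariant of matrices.*** Let $\mathcal R=\mathbb Z[\sigma]/(\sigma^2-1)$. We consider invertible matrices over $\mathcal R[t]$, indexed by the $\sigma$-orbits of free cells and equal to the identity outside a finite block. A matrix is *unitriangular* if it is triangular with unit diagonal for some ordering of the indices.

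Let $E$ be the group generated by the elementary matrices $e_{ij}(r)$. The Steinberg group has generators $x_{ij}(r)$, for $i\ne j$, and relations

$$
\begin{gathered}
x_{ij}(r)x_{ij}(r')=x_{ij}(r+r'),\qquad [x_{ij}(r),x_{jk}(r')]=x_{ik}(rr')\quad(i\ne k),\\
[x_{ij}(r),x_{kl}(r')]=1\quad(j\ne k,\ i\ne l).
\end{gathered}
$$

The kernel of its projection onto $E$ is $K_2(\mathcal R[t])$ [15]. We use the following known computation; see [16].

- We have $K_1(\mathcal R[t])=K_1(\mathcal R)$. That is, an invertible matrix equal to the identity at $t=0$ belongs to $E$.
- The group $K_2(\mathcal R[t])$ is generated by $K_2(\mathcal R)$ and the commutators $[x_{12}(t^j(\sigma-1)),x_{21}(\sigma+1)]$, $j\ge1$, which are Dennis–Stein symbols.

Both facts follow by applying the description of birelative $K$-groups [17] to $\mathcal R[t]=\mathbb Z[t]\times_{\mathbb F_2[t]}\mathbb Z[t]$, since adjoining $t$ does not change the $K$-groups of $\mathbb Z$ or $\mathbb F_2$ [18].

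Map $\mathcal R[t]$ to $\mathbb F_2[t,\epsilon]/(t^2,t\epsilon,\epsilon^2)$ by $\sigma\mapsto1+\epsilon$. Write the image of a matrix $X$ as $X_0+tX_t+\epsilon X_\epsilon$, and set

$$
c(X,Y)=\operatorname{tr}\big(X_0^{-1}X_t\,Y_\epsilon Y_0^{-1}\big).
$$

The product rule gives $c(X,Y)+c(XY,Z)=c(X,YZ)+c(Y,Z)$. Hence the pairs $(m,X)$, with $m\in\mathbb F_2$, form a group under

$$
(m,X)(m',Y)=(m+m'+c(X,Y),\,XY).
$$

If $X$ and $Y$ are unitriangular for the same ordering, then $c(X,Y)=0$. Each Steinberg relation involves matrices that are unitriangular for a common ordering. Thus $x_{ij}(r)\mapsto(0,e_{ij}(r))$ defines a homomorphism.

This homomorphism kills $K_2(\mathcal R)$, because $c$ vanishes on matrices independent of $t$. It kills the listed commutators, because $X=e_{12}(t^j(\sigma-1))$ has $X_t=X_\epsilon=0$. It therefore descends to $E$. We obtain a function $\mu:E\to\mathbb F_2$, zero on unitriangular matrices, with

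$$
\mu(XY)=\mu(X)+\mu(Y)+c(X,Y). \tag{5}
$$

In particular, if $U$ is unitriangular and equals the identity at $t=0$, then

$$
\mu(XU)=\mu(X),\qquad \mu(UX)=\mu(X)+\operatorname{tr}(U_tX_\epsilon X_0^{-1}). \tag{6}
$$

***Step 4: An invariant of chain maps.*** Let $(\mathcal C,\partial)$ be a finite free complex over $\mathcal R$, with a basis indexed by orbits of free cells. Let $\phi$ be a chain map having a null-homotopic power. Then $1-t\phi$ is a homotopy equivalence of $\mathcal C[t]$, so its cone is contractible. This cone is $\mathcal M=\mathcal C[t]\oplus\mathcal C[t]$, with degrees raised by one in the second summand, and with differential

$$
D=\begin{pmatrix}\partial&1-t\phi\\0&-\partial\end{pmatrix}.
$$

A contraction is a map $S$ of degree one with $DS+SD=1$. Call it *normalized* if, modulo $t^2$, it equals

$$
S^*=\begin{pmatrix}0&0\\1+t\phi&0\end{pmatrix}.
$$

If $S$ is any contraction, then $S^*+t^2S(\phi^2\oplus\phi^2)$ is a normalized one.

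As in the definition of Whitehead torsion [19], let $T$ be the restriction of $D+S$ to $\mathcal M_{\rm odd}\to\mathcal M_{\rm even}$. Both modules are identified with $\mathcal C[t]$ through their bases. The matrix $T$ is invertible, since $(D+S)^2=1+S^2$. For normalized $S$, its value at $t=0$ is the identity plus $\partial$, up to signs. This is unitriangular, so $T\in E$. Define $m(\mathcal C,\phi)=\mu(T)$. We prove three properties.

*(a) The value does not depend on the normalized contraction.* More generally, let $S_1,S_2$ be contractions equal to $S^*$ at $t=0$, with matrices $T_1,T_2$. The map $X=S_1(S_2-S_1)$ has degree two, and $DX-XD=S_2-S_1$. Hence $(D+S_1)(1+X)-(1+X)(D+S_2)$ has degree three. Since $(D+S_2)^{-1}$ lowers degrees by at most one,

$$
(D+S_1)(1+X)=(1+X)(D+S_2)(1+Y),
$$

where $Y$ raises degrees by at least two. Both $X$ and $Y$ vanish at $t=0$. By (6),

$$
\mu(T_1)+\mu(T_2)=\operatorname{tr}_{\mathcal M_{\rm even}}(X_tJ),\qquad
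J=\begin{pmatrix}\partial_\epsilon\partial_0&\partial_\epsilon\\\partial_\epsilon&\partial_\epsilon\partial_0\end{pmatrix}, \tag{7}
$$

because $T_\epsilon T_0^{-1}$ is the restriction of $J$. If both contractions are normalized, then $X_t=0$. This proves (a).

*(b) If $\tilde\phi=\phi+\partial Q+Q\partial$, then $m(\mathcal C,\tilde\phi)=m(\mathcal C,\phi)+\operatorname{tr}(Q_0\partial_\epsilon)$.* Let $S,\tilde S$ be normalized contractions for the two maps, and set $U=\begin{pmatrix}1&tQ\\0&1\end{pmatrix}$. Then $\tilde D=UDU^{-1}$. By (6), conjugating $T$ by $U$ changes $\mu$ by

$$
\operatorname{tr}_{\mathcal M_{\rm even}}(U_tJ)=\operatorname{tr}_{\mathcal C_{\rm even}}(Q_0\partial_\epsilon).
$$

Next, apply (7) to $S_1=USU^{-1}$ and $S_2=\tilde S$. Modulo $t^2$,

$$
S_2-S_1\equiv t\begin{pmatrix}-Q&0\\\tilde\phi-\phi&Q\end{pmatrix},\qquad
X\equiv t\begin{pmatrix}0&0\\-Q&0\end{pmatrix}.
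$$

The further change is $\operatorname{tr}_{\mathcal C_{\rm odd}}(Q_0\partial_\epsilon)$, which proves (b).

*(c) Let $\mathcal C'$ be a $\phi$-invariant subcomplex spanned by part of the basis, on which $\phi$ also has a null-homotopic power. Suppose that $\partial$ and $\phi$ are strictly triangular on $\mathcal C''=\mathcal C/\mathcal C'$ for a common ordering. Then $m(\mathcal C,\phi)=m(\mathcal C',\phi)$.*

Choose a normalized contraction for $\mathcal C'$. For $\mathcal C''$, use the one whose only nonzero entry is the lower left entry $(1-t\phi)^{-1}$. Its matrix $T''$ is unitriangular. With respect to $\mathcal C'\oplus\mathcal C''$, let $\hat S$ have these two diagonal blocks and the off-diagonal block of $S^*$.

The map $Z=1-D\hat S-\hat SD$ commutes with $D$, is divisible by $t^2$, and is strictly block triangular. Hence $Z^2=0$, and $\hat S(1+Z)$ is a normalized contraction with the same diagonal blocks. Its matrix factors as

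$$
T=\begin{pmatrix}1&*\\0&T''\end{pmatrix}\begin{pmatrix}T'&0\\0&1\end{pmatrix}.
$$

The first factor is unitriangular, and $c$ vanishes on this pair. Thus (5) proves (c).

***Step 5: Variation around the loop.*** Set $F_\theta=f_\theta\times f_\theta$, so that $\Psi_\theta=\mathrm{id}-\sigma F_\theta$. Restricting the given homotopy to $W_+$ yields $\mathrm{id}-f_\theta\simeq L^+_\theta$. Taking two copies yields $\mathrm{id}-F_\theta\simeq L^+_\theta\oplus L^+_\theta$. Rescale so that $\mathcal U=[-1,1]^{2n}$ is attracted for every $\theta$ and contains no zero of these homotopies other than the origin. By Steps 1 and 2, it suffices to prove

$$
\gamma_{\mathcal U}(F)+\gamma_{\mathcal U}(\sigma F)=0. \tag{8}
$$

For each $\theta$, there is a compact $\sigma$-invariant neighborhood of the origin in $\mathcal U$ that $F_\theta$ maps into its interior: take two copies of a small sublevel set of a continuous Lyapunov function. The same set works for nearby $\theta$. We can therefore split $\mathbb T$ into finitely many arcs $I_j$, each with one such set $\mathcal V_j$.

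Choose a centered cube $\mathcal B$ inside all the $\mathcal V_j$. Choose $k$ such that $F_\theta^k(\mathcal U)\subset\operatorname{int}\mathcal B$ whenever $\theta$ is an endpoint of an arc. Now take fine subdivisions, with these endpoints among the vertices of $\mathbb T$.

Let $\mathcal K_j$ be the union of the cells contained in $\mathcal V_j$. It contains the carriers of its cells over $I_j$. Its chain complex $\mathcal C_j$, taken modulo $W_+$, is free over $\mathcal R$ on the cells of color zero. At an endpoint $\theta$, the map $\phi_\theta^k$ factors through the corresponding complex for $\mathcal B$. That complex is free and acyclic, hence contractible. By (3), $m(\mathcal C_j,\phi_\theta)$ is defined at every vertex of $I_j$.

By (b), its change across an edge $e$ is

$$
\operatorname{tr}\big((\phi_e)_0\partial_\epsilon\big)=\sum_{a<b\subset\mathcal K_j}\big(\omega(a)+\omega(b)\big)\big([\phi_ea:b]+[\sigma\phi_ea:b]\big),
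$$

with pairs counted as in (4). The origin is the only fixed point of $F_\theta$ or $\sigma F_\theta$ in $\mathcal U$, so all nonzero terms of the counts in (8) lie in $\mathcal B$. The change is therefore exactly the contribution of $e$ to (8).

It remains to compare the complexes at the common endpoint $\theta$ of $I_j$ and $I_{j+1}$. Put $\mathcal K'=\mathcal K_j\cap\mathcal K_{j+1}$. It is invariant, and $\phi_\theta^k$ is null-homotopic on its complex for the same reason as above. Draw an arrow from each cell to its facets and to the cells of its carrier. A path starting in $\mathcal K_j$ lies in $\mathcal B$ after $k$ carrier steps, and then stays in $\mathcal K'$. Facet steps lower the dimension. Hence there is no closed path outside $\mathcal K'$, even modulo $\sigma$, and the ordering required in (c) exists. The same holds for $\mathcal K_{j+1}$, so

$$
m(\mathcal C_j,\phi_\theta)=m(\mathcal C_{j+1},\phi_\theta).
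$$

The changes across all edges thus add up to zero, which is (8). ∎

## 3. Application to integral action control

Consider a loop of plants

$$
\xi^+=A_\theta\xi+B_\theta u,\qquad y=C_\theta\xi+d, \tag{9}
$$

with $u,y,d\in\mathbb R^p$ and $d$ constant. Each $A_\theta$ has spectral radius less than one. Let $P_\theta(\lambda)=C_\theta(\lambda I-A_\theta)^{-1}B_\theta$, and assume that the steady-state gain $P_\theta(1)$ is invertible. The gain at the Nyquist frequency is $P_\theta(-1)$. A *controller* is a system

$$
\zeta^+=\psi(\zeta,y),\qquad u=\alpha(\zeta,y), \tag{10}
$$

where $\zeta$ lies in a Euclidean space of any finite dimension, and $\psi,\alpha$ are continuous and independent of $\theta$ and $d$.

We say that (10) *regulates the loop locally* if there are a neighborhood $\mathcal N$ of the origin and $\delta>0$ such that, for every $\theta$:

- **(R1)** for $d=0$, the origin is asymptotically stable and attracts $\mathcal N$;
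- **(R2)** for $|d|\le\delta$, we have $y\to0$ along every solution starting in $\mathcal N$.

**Remark 2.** Suppose that, for all $\theta$ and $d$, the closed loop has a globally asymptotically stable equilibrium with $y=0$. For $d=0$, this equilibrium has $u=0$ and $\xi=0$, so it is common to all $\theta$. After translating $\zeta$, conditions (R1) and (R2) hold.

### 3.1. Non-existence of regulators

**Theorem 2.** *If the loop $P_\theta(1)$ is odd and $P_\theta(-1)$ does not depend on $\theta$, then no controller (10) regulates (9) locally.*

*Proof.* Suppose that one does. Treat $y$ as an extra state and define

$$
f_\theta(\xi,y,\zeta)=\big(A_\theta\xi+B_\theta u,\ C_\theta(A_\theta\xi+B_\theta u),\ \psi(\zeta,y)\big),\qquad u=\alpha(\zeta,y).
$$

After one step, this is the closed loop with $d=0$, so Assumption 1 holds. An odd loop requires $p\ge2$, whence $n\ge4$. Also $\alpha(0,0)=0$, since $B_\theta$ is injective.

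We compute (2). Set $u_i=\alpha(\zeta_i,y_i)$, and index the components in $W_\pm$ by $\lambda=\pm1$. The two plant components of $\Psi_\theta$ are

$$
\begin{pmatrix}I-\lambda A_\theta&0\\-\lambda C_\theta A_\theta&I\end{pmatrix}
\begin{pmatrix}\xi_\lambda-(\lambda I-A_\theta)^{-1}B_\theta u_\lambda\\y_\lambda-P_\theta(\lambda)u_\lambda\end{pmatrix}.
$$

The first factor is deformed to the identity by scaling $A_\theta$ to zero. Hence $\Psi_\theta$ is equivariantly homotopic to the value at $s=1$ of the map with components

$$
\begin{gathered}
\xi_\lambda-s(\lambda I-A_\theta)^{-1}B_\theta u_\lambda\quad(\lambda=\pm1),\qquad sy_+-P_\theta(1)u_+,\\
y_--P_0(-1)u_-,\qquad \zeta_0-\psi(\zeta_1,y_1),\qquad \zeta_1-\psi(\zeta_0,y_0).
\end{gathered} \tag{11}
$$

We claim that, for $s\in[0,1]$, the origin is the only zero of (11) in a fixed neighborhood. Suppose that the second line vanishes at a small point. Together with $\zeta_0,\zeta_1$, the plant states with components $(\lambda I-A_\theta)^{-1}B_\theta u_\lambda$ form a period-two solution of (9)–(10) for the small disturbance

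$$
d=y_+-P_\theta(1)u_+.
$$

By (R2), $y_+=0$. If the first line vanishes too, then $u_+=0$ and $d=0$. By (R1), the periodic solution is zero. The first line then gives $\xi_\pm=0$, proving the claim.

At $s=0$, the map (11) has the form $(L_\theta\oplus I)\circ\Xi$. Here $\Xi$ does not depend on $\theta$, and $L_\theta$ acts by $P_\theta(1)P_0(1)^{-1}$ on the $y_+$ component and by the identity on the others.

We use two classical facts. First, $\mathrm{id}-f$ has local degree one at an asymptotically stable fixed point of a continuous map $f$ (Browder's theorem; see [6, §39]). Second, for $n\ge2$, an equivariant self-map of the sphere of $W$ is determined up to equivariant homotopy by its degrees on $W$ and on $W_+$ [20, §II.4]. Applying the first to $\sigma(f_0\times f_0)$ and to $f_0$, we obtain $\Xi\simeq\Psi_0\simeq\mathrm{id}$.

Thus $\Psi_\theta\simeq L_\theta\oplus I$ with $L_\theta$ odd. This contradicts Theorem 1. ∎

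**Remark 3.** If the controller contains the standard integrator $z^+=z+y$, then $y_+=0$ on every period-two solution. In that case, (R1) alone is impossible.

### 3.2. Robust regulation

We now show that, for an unknown rotation, there is no other obstruction.

**Theorem 3.** *Let $p=2$ and $P_\theta(\lambda)=h(\lambda)R_\theta$, where $h$ is a real, stable, strictly proper rational function with $h(1)\ne0$. The following are equivalent.*

1. *$h(-1)\ne0$.*
2. *Some controller (10) regulates (9) locally.*
3. *Some controller (10) yields, for every $\theta$ and every $d\in\mathbb R^2$, a globally exponentially stable equilibrium at which $y=0$.*

*Proof.* By Remark 2 and Theorem 2, it suffices to show that 1 implies 3. We attach the maps of Proposition 1 to a low-gain design for each angle. This allows the designs to be interpolated so that the angle can always be identified.

Identify $\mathbb R^2$ with $\mathbb C$, write $G=e^{i\theta}$, and let $\mathbb D$ be the closed unit disc. Write $h=\lambda^{-1}b/a$ with real polynomials

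$$
a(\lambda)=\sum_{j=0}^ra_j\lambda^{-j},\qquad b(\lambda)=\sum_{j=0}^rb_j\lambda^{-j},
$$

neither of which vanishes at $\pm1$. We first stabilize the incremental model

$$
y^+=y+G\nu,\qquad \nu(k)=\sum_{j=0}^rb_jv(k-j), \tag{12}
$$

whose last $r$ inputs are stored in a register $\chi$.

***Step 1: A disc of feedbacks.*** For small real $\kappa$ with $\kappa b(1)>0$, the feedback $v=-\kappa\bar Gy$ stabilizes (12) exponentially, uniformly in $G$. Indeed, the root $1$ moves to $1-\kappa b(1)+o(\kappa)$, and the others stay near zero.

Let $N=(r+2)!$ and $\mathbf w=(w_0,\dots,w_{N-1})\in(\mathbb R^4)^N$. Consider $4$-similar maps

$$
H(y,\mathbf w)=(H^+,H^-,H^0,\dots,H^{N-1})\in\mathbb C\times\mathbb C\times(\mathbb R^4)^N
$$

that vanish only at the origin and have the following symmetry. A cyclic shift of $\mathbf w$ fixes $H^+$, changes the sign of $H^-$, and shifts the $H^j$ in the same way. A loop of such maps is

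$$
H_G(y,\mathbf w)=\big(-\kappa\bar Gy,\ 0,\ (w_j-g_\theta(w_j))_j\big).
$$

This loop is contractible in that class. Proposition 1 deforms it to a loop of linear injections, composed with the fixed map that applies $\Gamma$ to each $w_j$. Decompose the linear loop by the discrete Fourier transform in $j$.

- At frequency $1$, it is $-\kappa R_{-\theta}\oplus\hat R_\theta$, an even loop in $GL_6(\mathbb R)$.
- At frequency $-1$, it lies in the space of linear injections $\mathbb R^4\to\mathbb R^6$, which is simply connected.
- At each pair of conjugate frequencies, it is $\hat R_\theta$ in $SL_4(\mathbb C)$, which is simply connected.

Hence the loop extends to a continuous family $H_M$, $M\in\mathbb D$.

Add a scalar state $s$. Put $w=(\mathbf w,s)\in\mathbb R^{n_w}$ and $x=(y,\chi,w)$. Define the feedback $(v,w^+)=K_M(x)$ by

$$
v=H_M^++H_M^-,\qquad \mathbf w^+=(w_1,\dots,w_{N-1},w_0-H_M^0),\qquad s^+=|x|/2 .
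$$

Call a solution *silent* on a time interval if $\nu=0$ there. There are constants $C>2$ and $k_0$ such that, for all $G$, all constant $M$ and all $x(0)\ne0$:

- **(i)** $|x(0)|/C<|x(1)|<C|x(0)|$;
- **(ii)** if $M=G$, then $|x(k_0)|<|x(0)|/2$;
- **(iii)** the solution is not both silent and periodic with period at most $r+2$.

Property (i) follows from linear growth and the update of $s$. For (ii), the linear part is stable and $\mathbf w$ vanishes after $2N$ steps.

For (iii), such a solution would have constant $y$ and period dividing $N$. The register $\mathbf w$ would be shifted cyclically, so all $H^j$ would vanish and $v(k)=H^++(-1)^kH^-$, with $H^\pm$ evaluated at time zero. Then

$$
0=\nu(k)=b(1)H^++(-1)^kb(-1)H^- .
$$

Since $b(\pm1)\neq0$, all of $H_M$ vanishes, and so $x=0$. This is where $h(-1)\ne0$ is used.

***Step 2: Removing silent solutions.*** We use a dimension count of the kind found in [21]. Let $\Lambda>C^{r+2}$ be a power of $4$, and set

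$$
\iota(x)=\big(x/|x|,\ e^{2\pi i\log_\Lambda|x|}\big).
$$

Two nonzero points have the same image exactly when one is $\Lambda^j$ times the other, for some $j\in\mathbb Z$. Fix an integer $L>r+2+n_w$. Replace $K_M(x)$ by

$$
|x|\big(\Pi_0(M,\iota(x))+\Pi(\iota(x))\big),
$$

where $\Pi_0$ is a real polynomial map that uniformly approximates $K_M(x)/|x|$, and $\Pi$ is a small real polynomial map of degree at most $L$. By compactness, (i)–(iii) persist. We claim that, for almost every small $\Pi$, no nonzero solution with constant $M$ is silent for $L$ steps.

Such a solution would contain a silent segment $x(0),\dots,x(q)$ whose first $q$ points have distinct images under $\iota$, and for which either $q=L$, or $q<L$ and $x(q)=\Lambda^jx(0)$. In the second case $q>r+2$: otherwise (i) forces $j=0$, contradicting (iii).

The $q$ complex equations $\nu=0$ on $v(-r),\dots,v(q-1)$ are independent. Counting $M$, $y$, $v$ and $w$, the candidate segments therefore depend on $4+2r+(q+1)n_w$ real parameters. In the second case, the relation $w(q)=\Lambda^jw(0)$ removes $n_w$ of them.

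The feedback law imposes $q(2+n_w)$ equations. They are affine in $\Pi$, with surjective linear part, because polynomials of degree $L$ interpolate arbitrary values at $q$ distinct points. In both cases, the equations outnumber the parameters. The bad polynomials thus lie in countably many smooth images of manifolds of smaller dimension. They form a null set, which proves the claim.

***Step 3: Estimating the angle.*** Fix a good $\Pi$. By compactness, there is $c>0$ such that, for constant $M$, every interval of $L$ steps contains a time with $|\nu|\ge2c|x|$. For $x\ne0$, let $M$ follow the standard normalized gradient law

$$
M^+=M+\beta\frac{(y^+-y-M\nu)\bar\nu}{|x|^2}
=M+\beta\frac{|\nu|^2}{|x|^2}(G-M). \tag{13}
$$

For small $\beta>0$, the estimate stays in $\mathbb D$ and moves by $O(\beta)$ per step. By uniform continuity on the shell, every interval of $L$ steps still contains a time with $|\nu|\ge c|x|$. Hence

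$$
|M(k+L)-G|\le(1-\beta c^2)|M(k)-G|.
$$

By (ii), we get $|x(k+k_0)|\le\frac34|x(k)|$ after a time independent of $G$ and of the initial condition. With (i), this gives $|x(k)|\le C'\rho^k|x(0)|$ for some $C'$ and $\rho<1$.

The estimate does not tend to zero, so we store it in scaled form. Add four states with updates

$$
\varrho^+=|x|,\qquad m^+=|x|M,\qquad \hat y^+=y,\qquad \hat\nu^+=\nu.
$$

For $x\ne0$, put $\tilde\varrho=\max\{\varrho,|x|/C\}$, and define $M$ as the projection on $\mathbb D$ of

$$
\frac m{\tilde\varrho}+\frac{\beta}{\tilde\varrho^2}\Big(y-\hat y-\frac m{\tilde\varrho}\hat\nu\Big)\overline{\hat\nu}.
$$

For $x=0$, set $v$ and all updates to zero. They are all $O(|x|)$, so the controller is continuous. By (i), $\tilde\varrho=\varrho$ after the first step, and (13) is reproduced exactly. The closed loop in the full state $X=(x,\varrho,m,\hat y,\hat\nu)$ is thus $\Lambda$-similar and globally exponentially stable.

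Choose $k_1$ such that $k_1$ steps halve $|X|$. If a signal $e$ is added to the right-hand side of $y^+=y+G\nu$, then

$$
|X(k+k_1)|\le\tfrac34|X(k)|+C''\max_{k\le j<k+k_1}|e(j)|. \tag{14}
$$

This follows from uniform continuity on the shell when $e$ is small relative to $X(k)$, and from linear growth otherwise.

***Step 4: The integrator.*** Drive the true plant by

$$
u(k)=z(k)+\sum_{j=0}^ra_jv(k-j),\qquad z^+=u .
$$

The closed loop has an equilibrium with $y=0$, $z=u^*=-P_\theta(1)^{-1}d$, and all other controller states zero.

The signal $e=y^+-y-G\nu$ is an output of the linear system with state $(\xi,z,\chi)$ and input $v$. Its transfer function is $G(\lambda ha-b)=0$. Hence $e$ equals its response to $v=0$, in which $u$ is eventually constant. It therefore decays exponentially, with a bound linear in the initial distance to the equilibrium.

By (14), $X$ and the increments of $u$ satisfy bounds of the same type. Thus $u$ converges exponentially, and so does $\xi$. Since $y\to0$, the limit of $u$ is $u^*$. This proves global exponential stability. ∎

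### 3.3. About the Nyquist condition and sampled plants

For (1), we have $h(\lambda)=(1-\tau)\lambda^{-1}+\tau\lambda^{-2}$ and $h(-1)=2\tau-1$. This gives the criterion announced in the introduction. Measuring $\xi_1$ does not help, since the controller can store its previous input. Similarly, a moving average over $m$ samples followed by an unknown rotation can be regulated exactly when $m$ is odd. Zeros of $h$ at roots of unity other than $\pm1$ are harmless.

The equality $h(-1)=0$ may look exceptional, but an uncertain delay forces it.

**Corollary 1.** *Consider a stable, strictly proper, real rational continuous-time filter with nonzero steady-state gain, acting on two channels and followed by an unknown rotation. Sample it with a zero-order hold and any period $T$. There is an input delay in $[0,T]$ for which no controller (10) regulates the loop locally. In particular, none works for all angles and all delays in $[0,T]$.*

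*Proof.* The sampled filter $h_\tau$ with delay $\tau$ is real, stable, strictly proper and continuous in $\tau$. Its steady-state gain does not depend on $\tau$. Since $h_T(\lambda)=\lambda^{-1}h_0(\lambda)$, we have $h_T(-1)=-h_0(-1)$. Hence $h_\tau(-1)=0$ for some $\tau\in[0,T]$, and Theorem 2 applies. ∎

## 4. Conclusion

We proved a parity law for the period-two equation of loops of asymptotically stable maps. It limits the robustness of integral action for every continuous, time-invariant, finite-dimensional controller, and the limit is exact for a scalar filter followed by an unknown planar rotation. The matching controller is an existence result, with no attempt to keep its order or its transients small. We have not characterized arbitrary compact families of plants. In particular, we leave open whether other roots of unity create obstructions for gains that depend on more parameters.
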